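# The Price of Changing Objectives: Minimax Cross-Learning over Convex Classes of Distribution Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does a learner lose when its objective keeps changing while the population's response to each model stays the same? We study this question for an arbitrary compact convex class of distribution maps. Models and outcomes are finite in number, and losses are bounded and include arbitrary known penalties. For cross-learning between $C$ obliviously ordered tasks, each with its own map, we determine the minimax regret for every class, every $C$ and every horizon, up to polylogarithmic factors and terms. The answer is a single quantity, the ladder complexity. The lower bound assumes an uninformative outside option and lets a model be offered with several losses.

Two consequences follow for performative prediction with one shared map. Objectives drawn i.i.d. from an unknown distribution cost no more than the hardest fixed objective, up to logarithms. Objectives chosen adversarially from a known list raise a regret exponent $\frac{d+1}{d+2}$ to at most $\frac{d+2}{d+3}$, and some classes attain this increase.

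## 1 Introduction

A lending rule changes who repays, and a price changes who buys. Performative prediction (Perdomo et al., 2020) describes such effects by a distribution map $\mathcal D$, which sends a deployed model $\theta$ to the law $\mathcal D(\theta)$ of the resulting data. Since the map is unknown, minimizing the performative risk $\mathbb E_{Z\sim\mathcal D(\theta)}[\ell(Z,\theta)]$ is a bandit problem (Jagadeesan et al., 2022). Anonymous (2027) observed that data about the map remain useful when $\ell$ changes, and posed the following problem.

**Problem CBPF** (Contextual bandit with performative feedback). *In each of $T$ rounds the learner is shown an objective $c_t$, deploys a model $\theta_t$ and sees $Z_t\sim\mathcal D(\theta_t)$. Its regret is the sum of its excess performative risks, each measured under that round's objective.*

For Lipschitz maps they obtain regret $\tilde O(T^{(d+1)/(d+2)})$, where $d$ is their cross-context zooming dimension. They do so through a related problem, bandits with cross-learning, for which they also prove a lower bound.

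**The problem.** Lipschitz continuity is only one kind of knowledge about a population. Demand is monotone in price, a generous loan policy reveals what a stricter one would have earned, and strategic agents follow known response rules with unknown type frequencies. Each of these defines a convex class of maps, since a mixture of two such populations is again one. We ask what changing objectives cost for an arbitrary convex class.

**Our contributions.** The precise assumptions are in Section 2.

- We introduce the **ladder complexity** $\Lambda_C(T)$. For every compact convex class, it is the minimax regret of cross-learning between $C$ tasks with separate maps, up to logarithms (Theorems 1 and 2). The gap between the bounds does not depend on the size of the class, the number of outcomes or the number of objectives.
- For a shared map, **random objectives are free**. Up to logarithms, i.i.d. objectives from an unknown law cost no more than the hardest fixed one (Corollary 1). This fails without convexity.
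- For a shared map and a known list of objectives, **adversarial order costs at most one dimension** in the regret exponent, and this is tight (Theorem 3).

## 2 Background, hypotheses and reduction

The set of models $\Theta$ and the set of outcomes $\mathcal Z$ are finite.

**Assumption 1** (Convexity). *The maps belong to a known compact convex set $\mathcal M\subseteq\Delta(\mathcal Z)^\Theta$.*

**Assumption 2** (Objectives). *Each model $\theta$ has a nonempty set $\mathcal L_\theta$ of functions $\mathcal Z\to[0,1]$, closed under $\phi\mapsto1-\phi$. An objective is any list of at most $K$ options $a=(\theta_a,\phi_a,b_a)$ in which every model appears, with $\phi_a\in\mathcal L_{\theta_a}$ and $b_a\in[0,B]$. Here $B\ge2$ is fixed. Option $a$ deploys $\theta_a$ and incurs the loss $\phi_a(Z)+b_a$.*

The penalty $b_a$ represents a regularizer or a known cost. With $B=2$ and one option per model, this is the usual setting of bounded losses, with no regularity in $\theta$. A large $B$ represents constraints. Several options for one model represent downstream decisions that the population does not see.

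**Assumption 3** (Lower bounds only). *Some model $\bot$ has the same outcome law under all maps, and $K\ge|\Theta|+T+1$.*

**Reduction to bandits with cross-learning.** We treat random and adversarial objectives together.

**Problem CBCL** (Cross-learning between $C$ tasks). *Task $i$ has an unknown map $\mathcal D_i\in\mathcal M$ and an unknown, countably supported law $\nu_i$ over objectives. A sequence $i_1,\dots,i_T$ is fixed in advance. At round $t$ the learner sees $i_t$ and an independent $c_t\sim\nu_{i_t}$, and picks an option $a_t\in c_t$. It observes a fresh vector $(Z^1,\dots,Z^C)$ whose law depends only on $\theta_{a_t}$, with $Z^i\sim\mathcal D_i(\theta_{a_t})$. Its regret is*

$$\mathcal R_T=\sum_{t\le T}\Big(\mathcal{PR}_{i_t}(a_t)-\min_{a\in c_t}\mathcal{PR}_{i_t}(a)\Big),\qquad \mathcal{PR}_i(a)=\mathbb E_{\mathcal D_i(\theta_a)}[\phi_a]+b_a .$$

Point masses $\nu_i$ give cross-learning with $C$ contexts. Problem CBPF is the case in which all $Z^i$ coincide, and i.i.d. objectives correspond to $C=1$. We may assume $C\le T$.

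**Earlier work.** Cross-learning is due to Balseiro et al. (2019). Random contexts are known to be essentially free for unstructured arms (Schneider and Zimmert, 2023), linear rewards (Hanna et al., 2023) and feedback graphs (Huang and Huang, 2025). The first and last of these allow adversarial losses, which we do not. For feedback graphs, Han et al. (2020) and Wen et al. (2024) show that adversarial contexts are more expensive, and Kocák and Carpentier (2023) quantify the value of costly informative arms.

For general classes, the closest tool is the decision-estimation coefficient (Foster et al., 2021). Its upper and lower bounds differ by an estimation factor, which can be polynomial in $T$. Chen et al. (2024) obtain a characterization for convex classes up to polynomial factors, and the bounds of Qin and Zhang (2026) also contain a regression term. For convex offline bandits, the preprint arXiv:2612.44285 gives a characterization up to a logarithm of the number of actions. With changing objectives a decision is a whole policy, and the corresponding logarithm grows linearly in the number of objectives.

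**Notations.** If $x$ specifies a model $\theta_x$ and a function $\phi_x$, let $f_x(\mathcal D)=\mathbb E_{\mathcal D(\theta_x)}[\phi_x]$. Let

$$h_{\mathcal D,\mathcal D'}(\theta)=\tfrac12\sum_z\Big(\sqrt{\mathcal D(\theta)(z)}-\sqrt{\mathcal D'(\theta)(z)}\Big)^2\in[0,1].$$

This is jointly convex, and $\mathrm{TV}^2\le2h\le\mathrm{KL}$. For nonnegative vectors, $\mathrm{KL}(\zeta\|\xi)=\sum(\zeta\ln(\zeta/\xi)-\zeta+\xi)\ge\sum(\sqrt\zeta-\sqrt\xi)^2$. Lists may contain repetitions. For a list $A$, the vector $[A]\in\mathbb R^\Theta$ counts its models, and $A\pm x$ adds or removes one entry.

## 3 Cross-learning over a convex class

### 3.1 The CL-Ladder algorithm

We describe the algorithm in a *relaxed game*, where extra deployments can be bought between rounds. Lemma 5 converts it to the real game. Fix

$$L\ge\ln(KT)+2,\qquad\lambda=4L,\qquad\eta=1/280,\qquad B'=B/\eta .$$

**States.** For each task and objective we keep a scale $W$, a set $\mathcal V$ of surviving options, and a subset $\mathcal U\subseteq\mathcal V$ of unresolved ones. Initially $W=1$ and $\mathcal U=\mathcal V=\{a:b_a\le\min_{a'}b_{a'}+1\}$. States are computed from the stored data when needed.

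**Epochs.** Let $m_j=2^{j/(16L)}/T$, and let $n_j$ be the largest number $2^k\le m_j$ with $k\in\mathbb Z$. When a task occurs and has no open epoch, it opens its next epoch $j=0,1,\dots$ and draws a sample size $N$.

- If $n_j\ge1$, then $N$ is uniform on $\{0,\dots,n_j\}$ and the epoch lasts $n_j$ occurrences of the task.
- If $n_j<1$, then $N\sim\mathrm{Bernoulli}(n_j)$ and the epoch lasts $N$ occurrences. If $N=0$, it closes at once and the next epoch opens in the same round.

The $j$-th epochs of all tasks form *layer* $j$ and pool their data. Layers never share data, a device due to Auer (2002).

A *target* is a triple $x=(\theta_x,\phi_x,W_x)$. Put $\gamma_x=\eta W_x/\lambda$ and $W(A)=\sum_{x\in A}W_x$.

**Purchases.** Each layer stores the counts $\alpha$ of its retained deployments, initially $0$, and an intensity $\xi$, initially $\xi_0\equiv1/(B'|\Theta|)$. For a list $A$ of targets, a vector $\zeta\in\mathbb R_+^\Theta$ and maps $\bar{\mathcal D},(\mathcal D_x)_{x\in A}$ in $\mathcal M$, set

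$$u_x=\min\Big\{1,\frac{f_x(\bar{\mathcal D})-f_x(\mathcal D_x)}{\gamma_x}\Big\}-\big\langle\alpha+[A-x]+\zeta,\;h_{\bar{\mathcal D},\mathcal D_x}\big\rangle,$$

$$\Psi(A,\zeta)=\max_{\bar{\mathcal D},(\mathcal D_x)}\sum_{x\in A}W_xu_x,\qquad \xi_A=\arg\min_{\zeta\ge0}\big\{\Psi(A,\zeta)+B'\,\mathrm{KL}(\zeta\|\xi)\big\}.\tag{1}$$

Thus $\Psi$ measures how many targets could have a much lower risk without the data showing it. The update is an implicit form of the multiplicative rule for online set cover (Alon et al., 2003).

**Confidence bounds.** Say that data have *design* $\rho$ if each model $\theta$ is deployed a fixed number of times plus an independent Poisson number of times, with total mean $\rho(\theta)$. For $\psi:\Theta\times\mathcal Z\to\mathbb R$, define

$$\underline f_x=2\gamma_x\Big(\sum_{(\theta,z)\in\text{data}}\psi(\theta,z)-\lambda\Big)+\min_{\mathcal D'\in\mathcal M}\Big\{f_x(\mathcal D')-2\gamma_x\sum_\theta\rho(\theta)\,\mathbb E_{\mathcal D'(\theta)}\big[e^{\psi(\theta,Z)}-1\big]\Big\}.\tag{2}$$

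This is an affine estimator in the style of Donoho (1994) and Juditsky and Nemirovski (2009).

To choose $\psi$ for a target $x$, form $A^+=A+x$. Give each $y\in A^+$ the design that the layer would have if $y$ were the entry left out:

$$\rho_y=\alpha+[A^+-y]+(\xi_{A^+-y}-\xi_0).\tag{3}$$

The last term is the Poisson part, and $\rho_x$ is the actual design. Lemma 2 provides a distribution over $(\psi_y)_{y\in A^+}$, which we fix as a function of $\alpha$, $\xi$ and the unordered list $A^+$. We draw from it and use the component of a uniformly chosen copy of $x$.

> **Algorithm 1: CL-Ladder**
>
> *In each round*, play a uniform $a\in\mathcal U$ for the current task and objective. Record the target $(\theta_a,\phi,W)$, where $\phi$ is $\phi_a$ or $1-\phi_a$ with equal probability.
>
> *When task $i$ closes epoch $j$:*
> 1. Let $A$ be its first $N$ targets. Buy $\mathrm{Poisson}(\xi_A(\theta)-\xi(\theta))$ deployments of each $\theta$. Add these observations and those of $A$ to layer $j$.
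> 2. For each objective and each $a\in\mathcal U$, apply (2) to both targets of $a$, using coordinate $i$ of the layer's data. This gives an interval for $\mathcal{PR}_i(a)$. If its upper end exceeds its lower end by at most $W/2$, store the upper end as $\hat r_a$ and remove $a$ from $\mathcal U$.
> 3. If $\mathcal U$ is empty, keep in $\mathcal V$ the options with $\hat r_a\le\min_{\mathcal V}\hat r+W/2$. Then halve $W$ and set $\mathcal U=\mathcal V$.
> 4. Replace $(\alpha,\xi)$ by $(\alpha+[A],\xi_A)$.

### 3.2 Ladder complexity for Problem CBCL

**Definition 1** (Ladder). *An $r$-ladder with $C$ rungs consists of reference maps $\bar{\mathcal D}_1,\dots,\bar{\mathcal D}_C\in\mathcal M$ and possibly empty lists $S_1,\dots,S_C$ of needles. A needle is a triple $x=(\theta_x,\phi_x,\mathcal D_x)$ with $\phi_x\in\mathcal L_{\theta_x}$ and $\mathcal D_x\in\mathcal M$. Writing $h_x=h_{\bar{\mathcal D}_i,\mathcal D_x}$ for $x\in S_i$, we require:*

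- **(L1)** $f_x(\bar{\mathcal D}_i)-f_x(\mathcal D_x)\ge r$ *for all $i$ and $x\in S_i$;*
- **(L2)** $\sum_{i'\le i}\sum_{y\in S_{i'}}h_x(\theta_y)\le1$ *for all $i$ and $x\in S_i$;*
- **(L3)** $\sum_i\sum_{x\in S_i}h_x(\theta)\le B/r$ *for all $\theta\in\Theta$.*

*Its size is $|S|=\sum_i|S_i|$. The ladder complexity is*

$$\Lambda_C(T)=\sup\{\,r|S|\;:\;r>0,\ S\text{ an }r\text{-ladder with }C\text{ rungs},\ |S|\le T\,\}.$$

By (L1), each needle matters. By (L2), the deployments of its own and earlier rungs do not reveal it. By (L3), no model reveals enough needles to be worth its price.

Without (L3), one rung is a Hellinger analogue of a star (Hanneke and Yang, 2015), and one needle per rung is an analogue of an eluder sequence (Russo and Van Roy, 2013). The ordered rungs generalize the ordered independent sets of Wen et al. (2024).

**Sensitive maps.** Suppose every $\theta\mapsto\mathbb E_{\mathcal D(\theta)}[\phi]$ is $\epsilon L_z$-Lipschitz. In a cell of diameter $r/(4\epsilon L_z)$, take a needle $x$ from the latest rung. Then $h_x\ge r^2/8$ on the whole cell, so the cell contains at most $8/r^2$ needles. Hence $|S|$ is at most $8/r^2$ times a covering number, for every $C$.

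**Feedback graphs.** Suppose each model reveals the binary losses of its out-neighbours, itself included. By (L2), a needle is seen by at most $2/r^2$ needles of its own or earlier rungs. Keep each needle with probability $r^2/4$, then drop those seen by another such kept needle. On average at least $r^2|S|/8$ remain. They form $C$ independent sets with no edges from earlier to later ones. Thus $\Lambda_C(T)\le\sqrt{8\beta_CT}$, where $\beta_C$ is the largest total size of such sets, the parameter of Wen et al. (2024).

### 3.3 Upper bound on the regret of CL-Ladder

Let $\Theta^\cup_s$ be the set of models deployed by an option that is $s$-optimal for some task $i$ and some objective in the support of $\nu_i$.

**Theorem 1** (Upper bound). *Under Assumptions 1 and 2, CL-Ladder with $L=\ln(KT)+2$, run through Lemma 5, satisfies*

$$\mathbb E[\mathcal R_T]\le c_0L^4\big(1+\Lambda_C(T)\big)$$

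*for an absolute constant $c_0$. The bound remains true if the supremum defining $\Lambda_C(T)$ is restricted to $r$-ladders whose models lie in $\Theta^\cup_{c_0Lr}$.*

For sensitive maps on a finite grid of fixed ambient dimension, the second statement recovers the zooming exponent of Anonymous (2027).

*Sketch of proof.* The expected error of (2) is affine in the true map. A minimax argument therefore lets us tune all targets of an epoch against one least favourable reference, with no union bound over $\mathcal M$. Program (1) is stable under removing a target, so this tuning also works for a fresh objective. Each epoch then either resolves a constant fraction of options or exhibits many needles. The optimality conditions of (1) show that the needles of a layer form ladders. The full proof is in Appendix A. □

### 3.4 Lower bound for every convex class

**Theorem 2** (Lower bound). *Under Assumptions 1–3, for all $C$ and $T$, the minimax expected regret of Problem CBCL is at least $\Lambda_C(T)/3072$. This holds even if each task has a single objective, the tasks arrive in consecutive blocks, and the objectives and their order are announced.*

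*Sketch of proof.* In block $i$ the learner must decide whether task $i$ follows its reference or contains a random needle. Condition (L2) limits the information in cheap options, and (L3) limits the information per unit of regret in the others. See Appendix B. □

**Conclusion.** For every class satisfying our assumptions, $1+\Lambda_C(T)$ equals one plus the minimax regret, up to a factor $O(\log^4(KT))$. Interleaving the tasks, hiding their order and randomizing their objectives cost only logarithms.

## 4 Contextual bandit with performative feedback

We return to a single shared map.

### 4.1 Random objectives

Let $\mathcal R^{\rm fix}(T)$ be the supremum, over single known objectives, of the minimax regret. Let $\mathcal R^{\rm iid}(T)$ be the minimax regret for i.i.d. objectives from an unknown law. Taking $C=1$ in Theorems 1 and 2 gives the following.

**Corollary 1.** *Under Assumptions 1–3,*

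$$\Lambda_1(T)/3072\le\mathcal R^{\rm fix}(T)\le\mathcal R^{\rm iid}(T)\le c_0L^4\big(1+\Lambda_1(T)\big).$$

This holds even if no objective ever repeats. Convexity cannot be dropped: Appendix C gives a nonconvex class with $B=T$, $\mathcal R^{\rm fix}(T)\le6$ and $\mathcal R^{\rm iid}(T)\ge T/8$.

### 4.2 Adversarial objectives

**Theorem 3.** *Under Assumptions 1 and 2, let the objectives be chosen arbitrarily from a known list of $C$ objectives, and let $L=\ln(CKT)+2$.*

*(a) For every $n\le T$, some algorithm for Problem CBPF has*

$$\mathbb E[\mathcal R_T]\le2(B+1)n+O(L^4)\,\frac Tn\big(1+\Lambda_1(n)\big).$$

*In particular, if $B$ is constant and $\Lambda_1(n)=O(n^{\frac{d+1}{d+2}})$, the regret is $O(L^4T^{\frac{d+2}{d+3}})$.*

*(b) For every $d\ge0$ and $T\ge4^{d+3}$, there is a compact convex class with $B=2$ and $\Lambda_1(n)\le2n^{\frac{d+1}{d+2}}$ for all $n$, on which a known sequence of objectives forces regret $\Omega_d(T^{\frac{d+2}{d+3}})$.*

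### 4.3 Application to dynamic pricing with random costs

Let $\Theta\subset[0,1]$ be a finite set of prices, let $Z$ indicate a sale, and let $\mathcal M$ contain all nonincreasing demand curves. The objective sets a cost $k(p)\in[0,1]$ for each price, and the loss is $\frac12(1-(p-k(p))Z)$.

Take a one-rung ladder. Group its needles by reference demand, in intervals of length $r/2$, and by whether they raise or lower demand. There are at most $6/r$ groups. In a raising group, monotonicity gives the highest-priced needle $h_x\ge r^2/8$ at every price of the group, so the group has at most $8/r^2$ needles. Lowering groups are symmetric. Hence $|S|\le48/r^3$ and $\Lambda_1(T)\le4T^{2/3}$.

For i.i.d. costs, the rate $\tilde O(T^{2/3})$ of Anonymous (2027) therefore needs neither a bounded valuation density nor costs that are constant in the price. This computation relies on all needles of a rung sharing one reference.

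## 5 Conclusion

One quantity governs cross-learning over convex classes, and it shows that the price of changing objectives comes from their order. Several questions remain open. Our lower bound is a worst case over the objectives of Assumption 2, so a narrower family may be easier. For a shared map with adversarial objectives, we determine the worst-case exponent but not the regret of each class. We make no claim of computational efficiency.

## A Proof of the upper bound (Theorem 1)

We analyse the relaxed game on a fixed task sequence of length at most $T$. The lemmas are proved in Appendix D.

**Independence.** Give each pair (task, epoch) an independent seed that generates its objectives, random choices and observations. Let $\mathcal F_j$ be generated by the seeds of all layers below $j$. By induction, everything that happens in those layers, over the whole horizon, is $\mathcal F_j$-measurable. So are the states with which tasks enter epoch $j$.

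The round in which an epoch closes does not depend on its own $N$. Hence the indicator $\chi_{i,j}$ that task $i$ closes epoch $j$ is $\mathcal F_j$-measurable, and so is the closing order in layer $j$. Put $\chi_{i,-1}=1$.

Given $\mathcal F_j$, the lists $A$ of layer $j$ are independent, and each consists of $N$ i.i.d. targets. The pair $(\alpha,\xi)$ depends on these lists only. Given the lists as well, the data used in step 2 have design $\rho_x$ and are drawn from $\mathcal D_i$.

An epoch can close only if $n_j\le T$. So only $J=O(L^2)$ layers are opened, and each has $n_j\le2T$.

**Lemma 1** (Purchases). *Program (1) has a saddle point $(\xi_A;\bar{\mathcal D},(\mathcal D_x))$. Write $G(A)\ge0$ for its value, $h_x=h_{\bar{\mathcal D},\mathcal D_x}$, and $S(A)=\{x\in A:f_x(\bar{\mathcal D})-f_x(\mathcal D_x)\ge\eta\gamma_x\}$. Then:*

- *(a) $\xi_A=\xi\exp(\sum_xW_xh_x/B')$ and $\|\xi_A-\xi\|_1\le W(A)/B'$;*
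- *(b) $\langle\alpha+[A],h_x\rangle\le2$ for all $x\in A$, and $\Psi(A,\xi_A)\le\eta W(A)+W(S(A))$;*
- *(c) $B'\,\mathrm{KL}(\xi_A\|\xi_{A+x})\le W_x+G(A)-G(A+x)$ for every target $x$.*

Call a target $x$ with design $\rho_x$ *hidden at* $\bar{\mathcal D}$ if some $\mathcal D'\in\mathcal M$ has $f_x(\bar{\mathcal D})-f_x(\mathcal D')=\gamma_x$ and $\langle\rho_x,h_{\bar{\mathcal D},\mathcal D'}\rangle<1/4$.

**Lemma 2** (Confidence bounds). *For every $\psi$ and $\mathcal D\in\mathcal M$, $\mathbb P_{\mathcal D}(\underline f_x>f_x(\mathcal D))\le e^{-\lambda}$. For every nonempty list $A^+$ with designs $(\rho_x)$, there is a finitely supported law of $(\psi_x)$ such that, for all $\mathcal D\in\mathcal M$,*

$$\sum_{x\in A^+}W_x\,\mathbb P_{\mathcal D}\Big(f_x(\mathcal D)-\underline f_x>\frac{W_x}4\Big)\le25\eta W(A^+)+\max_{\bar{\mathcal D}\in\mathcal M}\sum_{x\text{ hidden at }\bar{\mathcal D}}W_x .$$

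Give a state the potential $\Phi=W(L+\ln|\mathcal U|)\in[LW,2LW]$. Let $\Phi_{i,j}$ and $w_{i,j}$ be the averages of $\Phi$ and $W$ over $c\sim\nu_i$ after task $i$ closes epoch $j-1$.

**Lemma 3** (Progress). *On $\{\chi_{i,j}=1\}$, with $A$ the list of that epoch,*

$$\mathbb E[\Phi_{i,j+1}\mid\mathcal F_j]\le\Phi_{i,j}-\frac{w_{i,j}}4+\frac8{n_j}\,\mathbb E[W(S(A))\mid\mathcal F_j].$$

**Lemma 4** (Ladders). *Fix a layer and a scale $W$. The targets of scale $W$ in the lists $S(A)$ of that layer, taken in closing order, are the needles of an $r$-ladder with $r=\eta^2W/(8L)$, at most $C$ rungs and size at most $T$.*

**Lemma 5** (Simulation). *Suppose that on every task sequence of length at most $T$, the relaxed algorithm has expected regret at most $R$ and buys at most $Q$ deployments in expectation. Then a real algorithm has expected regret at most $2R+2(B+1)Q$.*

**Summing the scales.** Let $Y_j$ be the expected sum of $W(S(A))$ over the closed epochs of layer $j$. Targets with $W<1/T$ contribute at most $1$, and there are at most $2L$ other scales. By Lemma 4,

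$$Y_j\le1+16\eta^{-2}L^2\Lambda_C(T).$$

Let $P_j=\sum_i\mathbb E[\chi_{i,j-1}\Phi_{i,j}]$. Since $\chi_{i,j}\le\chi_{i,j-1}$ and $w_{i,j}\ge\Phi_{i,j}/(2L)$, Lemma 3 gives

$$P_{j+1}\le\big(1-\tfrac1{8L}\big)P_j+8Y_j/n_j .$$

We have $m_{j+1}\le(1+\frac1{16L})m_j\le4n_j$, so

$$m_{j+1}P_{j+1}\le\big(1-\tfrac1{16L}\big)m_jP_j+32Y_j .$$

Sum over $j$ and use $m_0P_0\le2L$. An epoch of layer $j$ has at most $n_j$ rounds in conditional expectation. Writing $W_t$ for the scale used at round $t$, we get

$$\Gamma:=\mathbb E\sum_tW_t\le\frac1L\sum_jm_jP_j\le32L+512\sum_jY_j=O(L^4)\big(1+\Lambda_C(T)\big).\tag{4}$$

**From scales to regret.** The initial $\mathcal V$ contains every optimal option and only options with excess risk at most $2$. Suppose all intervals computed so far for an objective are valid. Then at step 3, $0\le\hat r_a-\mathcal{PR}_i(a)\le W/2$ on $\mathcal V$. So optimal options survive, and every survivor has excess risk at most $W$, which is twice the new scale. Round $t$ therefore costs at most $2W_t$.

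Call a round *faulty* if an earlier interval for its task and objective was invalid. Such a round costs at most $2$. An objective drawn in layer $j$ is independent of $\mathcal F_j$, and at most $2KJ$ bounds were computed for it. By Lemma 2, the expected number of faulty rounds is at most

$$CJ\cdot2T\cdot2KJe^{-4L}=O(1).$$

The relaxed regret is thus at most $2\Gamma+O(1)$. By Lemma 1(a), at most $\Gamma/B'$ deployments are bought in expectation. Lemma 5 and (4) give the first claim.

For the second claim, discard the targets of faulty rounds before applying Lemma 4. This costs $O(1)$ in $\sum_jY_j$. Every remaining needle comes from an option with excess risk at most $2W=16Lr/\eta^2$. □

## B Proof of the lower bound (Theorem 2)

**Pruning.** Take an $r$-ladder of size $1\le n\le T$, so that $r\le1$. Let $I_i(\theta)=\sum_{i'\ge i}\sum_{x\in S_{i'}}h_x(\theta)$. Summing (L2) over all needles gives $\sum_i\sum_{y\in S_i}I_i(\theta_y)\le n$. Delete the needles $y\in S_i$ with $I_i(\theta_y)>2$. The remaining ladder has size $n'\ge n/2$, and the functions $I_i$ only decrease. Ignore empty rungs.

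**The instance.** Let $s=1/192$, $\delta=sr/2$, and $\mathcal D'_x=(1-s)\bar{\mathcal D}_i+s\mathcal D_x\in\mathcal M$ for $x\in S_i$. Task $i$ occupies the $i$-th block, of $|S_i|$ rounds. We count only the regret $R$ of these $n'$ rounds. The objective of task $i$ offers:

- for each $x\in S_i$, the option $(\theta_x,\phi_x,1+\delta-f_x(\bar{\mathcal D}_i))$;
- the model $\bot$, with a penalty that makes its risk $1$;
- every other model, with penalty $B$. We call these options *costly*.

Independently across tasks, let $\mathcal D_i=\bar{\mathcal D}_i$ with probability $1/2$, and otherwise let $\mathcal D_i=\mathcal D'_x$ for a uniform $x\in S_i$. The coordinates $Z^i$ are independent. From now on $R$ denotes the expected regret under this prior.

A costly option always has excess risk at least $B-1\ge B/2$, so at most $2R/B$ of them are played in expectation. Under $\bar{\mathcal D}_i$, every option other than $\bot$ costs at least $\delta$. Under $\mathcal D'_x$, the option $\bot$ costs at least $\delta$.

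Let $\mathbb P_i$ and $\mathbb P_x$ be the laws of the history through block $i$, given $\mathcal D_i=\bar{\mathcal D}_i$ and $\mathcal D_i=\mathcal D'_x$ respectively. Each round of the block is a test between them, so

$$R\ge\frac\delta2\sum_i\sum_{x\in S_i}\big(1-\mathrm{TV}(\mathbb P_i,\mathbb P_x)\big).\tag{5}$$

**Information.** If $p\le2q$ pointwise, then

$$\mathrm{KL}(p\|q)\le\sum\frac{(p-q)^2}q\le(1+\sqrt2)^2\sum(\sqrt p-\sqrt q)^2 .$$

With the convexity of $h$, this gives $\mathrm{KL}(\bar{\mathcal D}_i(\theta)\|\mathcal D'_x(\theta))\le12s\,h_x(\theta)$.

Apply the chain rule conditionally on the other tasks' maps. Since $\mathcal D_i=\bar{\mathcal D}_i$ has prior probability $1/2$, expectations of nonnegative quantities under $\mathbb P_i$ are at most twice those under the prior. Hence

$$\sum_i\sum_{x\in S_i}\mathrm{KL}(\mathbb P_i\|\mathbb P_x)\le24s\,\mathbb E\sum_{t\le n'}I_{i_t}(\theta_{a_t})\le24s\Big(2n'+\frac{2R}B\cdot\frac Br\Big).$$

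Here we used $I_i\le2$ on the needle options, $I_i(\bot)=0$, and (L3) on the costly options.

If $R>rn'$ we are done. Otherwise the right side is at most $n'/2$. By the Pinsker and Jensen inequalities, the average total variation in (5) is at most $1/2$. Therefore $R\ge\delta n'/4\ge rn/3072$. □

**Remark.** If $\mathcal L_\theta=\{\phi_\theta,1-\phi_\theta\}$, one option per model suffices. For each rung and model, keep only the needles with the more frequent function. Their options coincide, and the bound is halved.

## C Proofs for performative feedback

**Theorem 3(a).** Run the relaxed algorithm with horizon $n$ on one fictitious objective that lists all of the at most $CK$ options. Keep $\mathcal V$ equal to this whole list, and initialize $\hat r_a=b_a+1$. Serve each requested deployment in a real round. By Lemma 1(a) this takes at most $2n$ rounds in expectation, each costing at most $B+1$.

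The proof of (4) did not use the rule defining $\mathcal V$. Since $W$ never increases, its final value satisfies $\mathbb E[W]\le O(L^4)(1+\Lambda_1(n))/n$.

In all later rounds, play the option of the current objective with the smallest $\hat r_a$, clipped to $[b_a,b_a+1]$. If all intervals were valid, then $0\le\hat r_a-\mathcal{PR}(a)\le W$ for all $a$, so each round costs at most $W$. Otherwise each round costs at most $1$, and this happens with probability at most $2CKJe^{-4L}=O(1/T)$. The last claim follows with $n=\lceil T^{(d+2)/(d+3)}\rceil$. □

**Theorem 3(b).** We use lending with selective labels, whose one-sided feedback is that of Han et al. (2020). Let $q=\lfloor T^{1/(d+3)}\rfloor\ge4$ and $k=\lfloor q^d\rfloor$. The models are $\bot$ and the pairs $(p,\tau)$ of a product $p\le k$ and a tier $\tau\le q$.

There are binary losses $Y^i_{p,\tau}$ for $i\le q$, with an arbitrary joint law whose means lie within $1/q$ of $1/2$. Model $(p,\tau)$ reveals all $Y^i_{p,\tau'}$ with $\tau'\le\tau$. The set $\mathcal L_{(p,\tau)}$ consists of the $Y^i_{p,\tau}$ and their complements. This class is compact and convex.

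A nonempty one-rung $r$-ladder has $r\le2/q$. On each product, a needle of lowest tier has $h_x\ge r^2/2$ at all needles of that product. So $|S|\le2k/r^2\le2^{d+1}r^{-(d+2)}$, which gives $\Lambda_1(n)\le2n^{(d+1)/(d+2)}$.

Now consider the class for a single index $i$, with independent fair coins as the reference of every rung. For each $p$, let rung $\tau$ contain $q^2$ copies of the needle at $(p,\tau)$ that lowers the mean of $Y_{p,\tau}$ by $1/q$. This needle has $h_x\le q^{-2}$ at the models $(p,\tau')$ with $\tau'\ge\tau$, and $h_x=0$ elsewhere. Thus (L1) and (L2) hold with $r=1/q$, and the sum in (L3) is at most $q\le B/r$. The size is $kq^3\le T$.

Theorem 2 gives regret at least $kq^2/3072=\Omega_d(T^{(d+2)/(d+3)})$. The $q$ independent coordinates of its instance together form one shared map in the class above. □

**Convexity is needed in Corollary 1.** Let $B=T\ge2$ and $\Theta=\{1,\dots,T^2\}\cup\{\bot\}$. A map is given by a secret $\sigma\in\{0,1\}^{T^2}$ and keys $k_\theta\in\{0,1\}^{T^2}$. Model $\theta$ returns $(\sigma_\theta,0,k_\theta)$ or $(\sigma_\theta,1,k_\theta\oplus\sigma)$ with equal probability. Losses depend only on the first coordinate.

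For a fixed objective, take the option of smallest penalty whose model is not $\bot$. If its penalty exceeds $\min b+1$, a known option with model $\bot$ is optimal. Otherwise it costs at most $2$ per round, and repeating it reveals $\sigma$ after three rounds on average. So $\mathcal R^{\rm fix}(T)\le6$.

Now let each objective offer a uniformly drawn $\theta$ with risk $\sigma_\theta$, the model $\bot$ with risk $1/2$, and all other models with penalty $T$. Draw the secret and the keys uniformly. With probability at least $1/2$ no $\theta$ is drawn twice. On that event, until an option with penalty $T$ is played, the history is independent of the current $\sigma_\theta$ and each round costs $1/4$ in expectation. An option with penalty $T$ costs at least $T/4$ by itself. So $\mathcal R^{\rm iid}(T)\ge T/8$. □

## D Proofs of auxiliary lemmas

We use the following minimax theorem (Fan, 1953). Let $X$ be compact convex and $Y$ convex. If $F$ is concave and upper semicontinuous in $x$ and convex in $y$, then $\inf_y\max_xF=\max_x\inf_yF$.

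### D.1 Proof of Lemma 1

The function $F=\sum_xW_xu_x+B'\,\mathrm{KL}(\zeta\|\xi)$ is continuous, strictly convex in $\zeta$ and jointly concave in the maps. For fixed maps, its minimizer is $\xi\exp(\sum_xW_xh_x/B')$, which lies in a fixed compact box. So a saddle point exists and satisfies the formula in (a). We fix one for each $(\alpha,\xi,A)$.

Replacing $\mathcal D_x$ by $\bar{\mathcal D}$ makes $u_x=0$ and changes no other term. Hence $u_x\ge0$ at the saddle point, which gives $G(A)\ge0$ and

$$\langle\alpha+[A-x]+\xi_A,h_x\rangle\le1 .$$

Since $h_x\le1$, the first part of (b) follows. The second holds because $u_x\le1$ on $S(A)$ and $u_x\le\eta$ elsewhere. Next, $0\le\xi_A-\xi\le\xi_A\ln(\xi_A/\xi)$ gives

$$\|\xi_A-\xi\|_1\le\sum_xW_x\langle\xi_A,h_x\rangle/B'\le W(A)/B' .$$

For (c), fix the saddle maps of $A+x$. As a function of $\zeta$, $F$ then equals $G(A+x)+B'\,\mathrm{KL}(\zeta\|\xi_{A+x})$. At $\zeta=\xi_A$ it is at most $\Psi(A+x,\xi_A)+B'\,\mathrm{KL}(\xi_A\|\xi)$. This is at most $G(A)+W_x$, because adding $x$ contributes one term of size at most $W_x$ and does not increase the others. □

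### D.2 Proof of Lemma 2

We drop the index $x$ where possible. By $t\le e^{t-1}$ for the fixed deployments, and the Poisson generating function for the others,

$$\mathbb E\,e^{\sum_{\rm data}\psi}\le\exp\Big(\sum_\theta\rho(\theta)\,\mathbb E_{\mathcal D(\theta)}[e^\psi-1]\Big).$$

Taking $\mathcal D'=\mathcal D$ in (2) gives $\mathbb E\exp\big((\underline f-f(\mathcal D))/(2\gamma)\big)\le e^{-\lambda}$. This proves the first claim.

Let $\sigma(\psi,\mathcal D)=f(\mathcal D)-\mathbb E[\underline f]$. The same inequality gives $\sigma\ge2\gamma\lambda$ by Jensen, and $\mathbb E(\underline f-f)_+\le2\gamma e^{-\lambda}\le\sigma$. So $\mathbb E(f-\underline f)_+\le2\sigma$, and by Markov's inequality

$$W\,\mathbb P(f-\underline f>W/4)\le\min\{W,8\sigma\}.\tag{6}$$

Explicitly,

$$\sigma=2\gamma\lambda+\max_{\mathcal D'}\Big\{f(\mathcal D)-f(\mathcal D')-2\gamma\sum_\theta\rho(\theta)\big(\mathbb E_{\mathcal D(\theta)}[\psi]-\mathbb E_{\mathcal D'(\theta)}[e^\psi-1]\big)\Big\}.$$

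The terms in $\mathcal D$ and $\mathcal D'$ separate, so $\sigma$ is affine in $\mathcal D$. The expression in braces is affine in $\mathcal D'$ and convex in $\psi$. Moreover $\sup_\psi\{\mathbb E_p[\psi]-\mathbb E_q[e^\psi-1]\}=\mathrm{KL}(p\|q)$. The minimax theorem and $\mathrm{KL}\ge2h$ therefore give

$$\inf_\psi\sigma\le2\gamma\lambda+\max_{\mathcal D'}\big\{f(\mathcal D)-f(\mathcal D')-4\gamma\langle\rho,h_{\mathcal D,\mathcal D'}\rangle\big\}.$$

Suppose $x$ is not hidden at $\mathcal D$, and let $\mathcal D'$ have gap $g=f(\mathcal D)-f(\mathcal D')>\gamma$. The mixture of $\mathcal D$ and $\mathcal D'$ with weight $\gamma/g$ on $\mathcal D'$ has gap exactly $\gamma$. By convexity of $h$, $(\gamma/g)\langle\rho,h_{\mathcal D,\mathcal D'}\rangle\ge1/4$, so this $\mathcal D'$ contributes at most $0$ to the maximum. Hence $\inf_\psi\sigma\le2\gamma\lambda+\gamma\le3\eta W$.

Finally, $\sum_x\min\{W_x,8\sigma_x(\psi_x,\mathcal D)\}$ is concave and continuous in $\mathcal D$. For each $\mathcal D$, its infimum over $(\psi_x)$ is at most $24\eta W(A^+)$ plus the weight of the targets hidden at $\mathcal D$. Apply the minimax theorem with $Y$ the finitely supported laws of $(\psi_x)$. Choose a law within $\eta W(A^+)$ of the infimum and use (6). □

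### D.3 Proof of Lemma 3

The argument combines leave-one-out prediction (Haussler et al., 1994) with the stability of regularized minimizers (Bousquet and Elisseeff, 2002).

**Potential drop.** If a fraction $p$ of $\mathcal U$ is resolved, then $\Phi$ falls by at least $pW$. For $p<1$ this follows from $-\ln(1-p)\ge p$. For $p=1$, the new potential is at most $\frac W2(L+\ln K)\le W(L-1)$.

Condition on $\mathcal F_j$ and on the lists closed earlier in the layer, which fixes $(\alpha,\xi)$. Write $w=w_{i,j}$ and $n=n_j$. For a list $A_k$ of $k$ i.i.d. targets of this epoch, put $G_k=\mathbb E\,G(A_k)$ and $s_k=\mathbb E\,W(S(A_k))$. For a fresh target $x$, put

$$e_k=\mathbb E\big[W_x\mathbb 1\{f_x(\mathcal D_i)-\underline f_x>W_x/4\}\mid N=k\big].$$

An option is resolved unless one of its two targets has error above $W/4$. Given $N=k$, the average potential therefore falls by at least $\max\{0,w-2e_k\}$ in expectation.

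**Hidden targets.** For $y\in A^+=A_k+x$, let $\kappa_y=\mathrm{KL}(\xi_{A^+-y}\|\xi_{A^+})$. Suppose $y$ is hidden at $\bar{\mathcal D}$ for the design (3), with witness $\mathcal D'$, and write $h=h_{\bar{\mathcal D},\mathcal D'}$. From $b\le2a+2(\sqrt a-\sqrt b)^2$ and $h\le1$,

$$\langle\alpha+[A^+-y]+\xi_{A^+},h\rangle\le2\langle\rho_y+\xi_0,h\rangle+2\kappa_y\le\tfrac12+2\eta+2\kappa_y .$$

Use these witnesses in $\Psi(A^+,\xi_{A^+})$, and $\bar{\mathcal D}$ itself for the other targets. Each hidden $y$ has $u_y\ge\frac12-2\eta-2\kappa_y$, and the others have $u_y=0$. With Lemma 1(b) and $W_y\le1$, we get for every $\bar{\mathcal D}$

$$\sum_{y\text{ hidden at }\bar{\mathcal D}}W_y\le6\eta W(A^+)+2W(S(A^+))+4\sum_{y\in A^+}\kappa_y .$$

The $k+1$ entries of $A^+$ are exchangeable and the rule treats them symmetrically. So $(k+1)e_k$ is the expectation of the left side of Lemma 2. By Lemma 1(c) and $1/B'\le\eta$,

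$$e_k\le31\eta w+\frac{2s_{k+1}}{k+1}+4\eta\,(w+G_k-G_{k+1}),$$

where the last bracket is nonnegative for every $k$.

**Averaging over $N$.** The probabilities $\pi_k=\mathbb P(N=k)$ are nonincreasing, $G_0=0$ and $G_k\ge0$. Hence

$$\sum_k\pi_k(G_k-G_{k+1})=\sum_{k\ge1}(\pi_k-\pi_{k-1})G_k\le0 .$$

Let $\mathcal K=\{0\}$ if $n<1$, and $\mathcal K=\{k\ge0:n/2\le k+1\le n\}$ otherwise. In both cases

$$\sum_{k\in\mathcal K}\pi_k\ge\frac12,\qquad\sum_{k\in\mathcal K}\frac{\pi_ks_{k+1}}{k+1}\le\frac2n\,\mathbb E\,W(S(A)).$$

The expected drop is therefore at least

$$\sum_{k\in\mathcal K}\pi_k(w-2e_k)\ge\frac w2-70\eta w-\frac8n\,\mathbb E\,W(S(A)),$$

and $70\eta=1/4$. □

### D.4 Proof of Lemma 4

Each task closes at most one epoch of the layer, and each target comes from a different round. This bounds the number of rungs and the size.

Give each rung the reference $\bar{\mathcal D}$ of its saddle point, and give each target the map $\frac12(\bar{\mathcal D}+\mathcal D_x)$. The gap is at least $\eta\gamma_x/2=r$, which is (L1). Taking the midpoint at least halves $h_x$, so Lemma 1(b) gives (L2).

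By Lemma 1(a), the final intensity of the layer has mass at most $(1+T)/B'$. Telescoping the formula in Lemma 1(a) over the layer gives, for every $\theta$,

$$W\sum_xh_x(\theta)\le B'\ln\frac{\xi_{\rm final}(\theta)}{\xi_0(\theta)}\le B'\ln\big(|\Theta|(1+T)\big)\le B'L .$$

Since $B'L/W\le B/r$, (L3) holds. □

### D.5 Proof of Lemma 5

Toss a fair coin in each round, and forward the round to the relaxed algorithm on heads. For each forwarded round, that algorithm requests one deployment for its play and then possibly some purchases. Call a real round *late* if, at its start, a request from an earlier round is unserved.

In a late round, serve the oldest request, using any option that deploys the requested model. In any other round, play the option that the relaxed algorithm would choose. On heads this serves the round's request. On tails, discard the observation and restore the algorithm's state. Given the coins, the relaxed algorithm runs on a fixed task sequence with correctly distributed feedback. For the analysis, complete this run after round $T$ if needed.

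Each late round serves a purchase or the play of an earlier round that was late and forwarded. Lateness is decided before the coin is tossed. So the number $M$ of late rounds satisfies $\mathbb E M\le Q+\frac12\mathbb E M$, and late rounds cost at most $2(B+1)Q$ in expectation.

In the other rounds, the regret is independent of the coin. Their expected total is therefore twice that of the forwarded ones, which is at most $R$. □
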